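\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Fd}{\mathcal F_{\mathrm{div}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Diff}{\mathrm{Diff}_c}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{The sharp Lipschitz threshold between point interpolation and distributional universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
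\maketitle

\begin{abstract}
A family of flows on $\R^d$ is known to be universal in Wasserstein distance if it interpolates reference flows at $N$ points with Lipschitz constants bounded independently of $N$. We determine how far this bound can be relaxed. For $d\ge2$, growth of order $o(N^{1/(d-1)})$ along a subsequence already gives locally uniform approximation of all Lipschitz flows, and $W_p$-universality from every base measure with a finite moment of order greater than $p$. For $d\ge3$ this is optimal: divergence-free ReLU flows, which are not universal, interpolate every reference flow at any $N$ points with Lipschitz constant $O(N^{1/(d-1)})$. The construction rests on a version of Moser's theorem in which $N$ points are held fixed, with a bound that does not depend on their separation.

\medskip
\noindent\textbf{Keywords:} Flow-based generative models, interpolation, universal approximation, Lipschitz constants, prescribed Jacobian equation.
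\end{abstract}

\tableofcontents

\section{Introduction}

A flow-based generative model is fitted on finitely many samples and then applied to a whole probability law. It solves
\[
\dot x(t)=f_t(x(t)),\qquad f_t\in\F,
\]
for a given family $\F$ of vector fields on $\R^d$, and returns the pushforward $\Phi_\#\mu_{\mathrm B}$ of a base measure by the terminal map $\Phi$. The positions of the samples determine this law approximately only if $\Phi$ is not too irregular between them.

\'Alvarez-L\'opez, Cheng, Zhang and Li~\cite{ACZL} made this precise. They showed that divergence-free ReLU flows interpolate every finite data set and yet cannot approach some target laws. They also proved that interpolation does give Wasserstein universality when the Lipschitz constants of the interpolants are bounded independently of the number $N$ of points \cite[Thm.~3.8]{ACZL}. For a family that is not universal, these constants must therefore blow up. The estimate in \cite[Rem.~3.5]{ACZL} bounds them below by a multiple of $1/W_p(\mu_{\mathrm B}^N,\mu_{\mathrm B})$, where $\mu_{\mathrm B}^N$ is an $N$-point approximation of the base. For an absolutely continuous base, this quantity is at most of order $N^{1/d}$~\cite{GL}. The following question remains:

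\smallskip
\noindent\emph{How fast can the Lipschitz constants of the interpolating flows grow with $N$ before interpolation ceases to imply universality?}

\smallskip
\noindent\emph{Related work. Interpolation and approximation.}
Cheng, Li, Lin and Shen~\cite{CLLS} separated universal interpolation from universal approximation of maps, and connected the two under a bound that is uniform in $N$. Constructive interpolation by ReLU flows was developed in~\cite{RZ,AHZ}. Quantitative bounds for autonomous and semi-autonomous models appear in~\cite{LLZ,ALZ}; they depend on the geometry of the data, in particular on its separation. The failure of universality for volume-preserving normalizing flows is studied in~\cite{DWSK}.

\noindent\emph{Prescribed Jacobians.}
Smooth densities of equal mass are related by a diffeomorphism~\cite{Moser,DM}, while continuous ones need not be related by a bi-Lipschitz map~\cite{BK,McM}. The linearized equation $\dv v=f$, with $v$ vanishing on many small holes, has been solved with quantitative bounds for well-separated holes~\cite{DFL} and for random ones~\cite{BO}. We need a nonlinear statement for arbitrary configurations.

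\smallskip
\noindent\emph{Our contributions.}
We show that for $d\ge3$ the threshold is exactly $N^{1/(d-1)}$. Every family that is not universal from, say, a Gaussian or compactly supported base needs Lipschitz constants of at least this order. The divergence-free family of~\cite{ACZL} needs no more. The lower bound also holds for $d=2$, but there our upper bound is $N^2$ and the sharp order is left open.

\smallskip
\noindent\emph{Notation.}
Throughout, $d\ge2$ and $\alpha:=1/(d-1)$. We write $\|\cdot\|$ for the Euclidean norm, which is used for Lipschitz constants, and $|\cdot|_\infty$ for the maximum norm. Cubes are axis-parallel, and dyadic cubes are half-open. A cube $R$ has side $\ell(R)$, and $tR$ is the closed concentric cube of side $t\ell(R)$. Lebesgue measure is $|\cdot|$, and $\#$ denotes cardinality. The set $\mathcal P_p$ consists of the probability measures on $\R^d$ with finite $p$-th moment. The group $\Diff$ consists of the diffeomorphisms of $\R^d$ joined to $\Id$ by a smooth isotopy supported in a compact set. Constants $C$ may change from line to line, and $C_d$ depends only on $d$.

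\section{Setup and main results}

We use the framework of~\cite{ACZL}. A \emph{control family} is a set $\F\subset C^{0,1}(\R^d;\R^d)$ of globally Lipschitz vector fields. Writing $\Phi^f_t$ for the flow of $f$, its attainable set is
\[
\A_\F:=\{\Phi^{f_m}_{t_m}\circ\cdots\circ\Phi^{f_1}_{t_1}:\ m\ge1,\ f_j\in\F,\ t_j>0\}.
\]
The \emph{reference flows} of budget $r$ form the set $\A_r\subset\A_{C^{0,1}}$ of such compositions with arbitrary Lipschitz fields and $\sum_jt_j\Lip(f_j)\le r$. They are $e^r$-bi-Lipschitz.

For $\mathcal X_0\subset\mathcal P_p$, the family has the \emph{$W_p$-universal approximation property ($W_p$-UAP) on $\mathcal X_0$} if, for every $\mu_{\mathrm B}\in\mathcal X_0$, the sets
\[
\{\Phi_\#\mu_{\mathrm B}:\Phi\in\A_\F\}\qquad\text{and}\qquad\{\Psi_\#\mu_{\mathrm B}:\Psi\in\A_{C^{0,1}}\}
\]
have the same closure in the Wasserstein distance $W_p$. For atomless $\mu_{\mathrm B}$, the second closure is all of $\mathcal P_p$ \cite[Prop.~3.1]{ACZL}.

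\begin{definition}[$N$-Point Profile]\label{def:profile}
Let $\Lambda_\F(r,N)\in[1,\infty]$ be the infimum of all $L\ge1$ with the following property. For every $\Psi\in\A_r$, every $n\le N$, all distinct $x_1,\dots,x_n\in\R^d$ and every $\varepsilon>0$, there are $\Phi\in\A_\F$ and a permutation $\pi$ such that
\[
\max_{i\le n}\|\Phi(x_i)-\Psi(x_{\pi(i)})\|<\varepsilon,\qquad \Lip(\Phi)\le L.
\]
\end{definition}

The hypothesis of \cite[Thm.~3.8]{ACZL} is a bound on $\Lambda_\F(r,N)$, for every $r$, that is independent of $N$. Our results describe what happens when such a bound is absent.

\medskip
\noindent\textbf{Below the threshold.}
In Section~\ref{s:below} we show that growth slower than $N^{1/(d-1)}$ implies universality (Theorem~\ref{thm:below}). Equivalently, non-universal families obey a lower bound of this order (Corollary~\ref{cor:lower}). The criterion applies to families that have no bound independent of $N$ (Proposition~\ref{prop:slow}).

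\medskip
\noindent\textbf{At the threshold.}
In Section~\ref{s:at} we show that divergence-free ReLU flows attain the lower bound for $d\ge3$ (Theorem~\ref{thm:div}). The main step is to solve the prescribed Jacobian equation with $N$ fixed points (Theorem~\ref{thm:pinned}).

\medskip
Section~\ref{s:discussion} lists what remains open. The proofs are given in Appendices~\ref{app:prelim}--\ref{app:at}.

\section{Universality below the threshold}\label{s:below}

A homeomorphism maps a cube into the convex hull of the image of its boundary. To control a flow, it is therefore enough to sample the $(d-1)$-skeleton of a grid. On the skeleton, $N$ points have spacing of order $N^{-1/(d-1)}$, which is finer than the spacing $N^{-1/d}$ available in the bulk.

\begin{theorem}\label{thm:below}
Let $d\ge2$, and let $\F$ be a control family such that
\begin{equation}\label{eq:sub}
\liminf_{N\to\infty}\frac{\Lambda_\F(r,N)}{N^{1/(d-1)}}=0\qquad\text{for some }r>0.
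\end{equation}
Then for every $\Psi\in\A_{C^{0,1}}$ there is a sequence in $\A_\F$ that converges to $\Psi$ locally uniformly, and in $L^p(\mu)$ whenever $1\le p<q<\infty$ and $\mu\in\mathcal P_q$. In particular, $\F$ has the $W_p$-UAP on $\mathcal P_q$ for all $1\le p<q<\infty$.
\end{theorem}

No symmetry or smoothness of $\F$ is assumed. Two points need care in the proof. The interpolation is unlabeled, so we recover labels by repeating points with different multiplicities. The Lipschitz constants are unbounded, so we control the tails by sampling a sequence of larger and larger cubes.

Since $\Lambda_\F\ge1$, the contrapositive reads as follows.

\begin{corollary}\label{cor:lower}
If $\F$ fails the $W_p$-UAP on $\mathcal P_q$ for some $q>p$, then for every $r>0$ there is $c>0$ such that $\Lambda_\F(r,N)\ge cN^{1/(d-1)}$ for all $N$.
\end{corollary}

Condition~\eqref{eq:sub} is strictly weaker than boundedness.

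\begin{proposition}\label{prop:slow}
There is a control family $\F_*$ such that, for every $r>0$,
\[
\sup_N\Lambda_{\F_*}(r,N)=\infty\qquad\text{and}\qquad
\Lambda_{\F_*}(r,N)\le C(d,r)\,\big(\log(N+1)\big)^{2d(r+1)}.
\]
\end{proposition}

\section{Interpolation at the threshold}\label{s:at}

Consider the divergence-free ReLU family
\[
\Fd:=\{x\mapsto w\,(a\cdot x+b)_+:\ w,a\in\R^d,\ b\in\R,\ w\cdot a=0\}.
\]
Its flows preserve volume. They cannot bring the uniform law on $[0,1]^d$ close to the uniform law on $[0,1/2]^d$, so the $W_p$-UAP fails from a compactly supported base; see \cite[Prop.~3.4]{ACZL}.

\begin{theorem}\label{thm:div}
Let $d\ge3$ and $r>0$. There are $c,C>0$, depending only on $d$ and $r$, such that
\[
c\,N^{1/(d-1)}\le\Lambda_{\Fd}(r,N)\le C\,N^{1/(d-1)}\qquad\text{for all }N\ge1.
\]
The upper bound holds with the identity permutation in Definition~\ref{def:profile}. For $d=2$, we have $cN\le\Lambda_{\Fd}(r,N)\le CN^2$.
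\end{theorem}

Thus, for $d\ge3$, the limit zero in~\eqref{eq:sub} cannot be replaced by a finite limit, even if the bound is assumed for all $r$, for all $N$ and with prescribed labels.

To prove the upper bound, we smooth the reference flow away from the data and then correct its Jacobian without moving the data. The correction is provided by the next result. Its lattice hypothesis only fixes a unit of length, since the bound does not involve the diameter of $E$.

\begin{theorem}\label{thm:pinned}
Let $d\ge3$ and $K\ge1$. Let $E\subset\Z^d$ have $N\ge1$ points, and set $\delta(x):=1+\min_{z\in E}|x-z|_\infty$. Let $\rho_0,\rho_1\in C^\infty(\R^d)$ satisfy
\[
K^{-1}\le\rho_j\le K,\qquad\|\nabla\rho_j\|\le K/\delta,
\]
and suppose that $\rho_0-\rho_1$ has compact support and integral zero. Then there is $G\in\Diff$ such that
\[
G_\#(\rho_0\dd x)=\rho_1\dd x,\qquad G|_E=\Id,\qquad
\Lip(G)\vee\Lip(G^{-1})\le C(d,K)\,N^{1/(d-1)}.
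\]
For $d=2$, the same holds with the bound $C(K)N^2$.
\end{theorem}

When $E$ fills out a sphere, mass may have to cross a distance of the order of the radius through gaps that are $N^{\alpha}$ times smaller. A single shear does this at cost $N^{\alpha}$. For general $E$, such gaps occur at many scales and in many directions, and composing shears would multiply their costs. We arrange that each particle undergoes at most one large shear.

\begin{enumerate}[label=\textbf{(S\arabic*)},leftmargin=*]
\item \textbf{Chambers:} We cut space into cubes whose local size $h$ is determined by a maximal function of $E$. In any cube, $h$ stays comparable to its maximum along most axis-parallel lines.
\item \textbf{Rows:} We link the chambers by straight rows of aspect ratio $O(N^\alpha)$. The Loomis--Whitney inequality shows that the resulting graph expands, so a marriage theorem moves $\rho_0$ to $\rho_1$ in a single step along rows.
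\item \textbf{Pipes:} Inside each row we place a thin pipe. For $d\ge3$, the pipes can be made disjoint from one another and from $E$.
\item \textbf{Transport:} A map with bounded Lipschitz constant loads the mass into the pipes. One-dimensional rearrangements move it along them, and a second bounded map unloads it.
\end{enumerate}

The ingredients have well-known precedents. Step (S1) uses a covering argument of Cartan type and Whitney's decomposition~\cite{Stein}. Marriage theorems are used to compare discrete metric spaces in~\cite{McM,Whyte}. Routing by disjoint thick wires in dimension three goes back to Kolmogorov and Barzdin~\cite{KB}.

\section{Discussion}\label{s:discussion}

\subsection{The plane}
For $d=2$, horizontal and vertical pipes cross. They must then be operated in two rounds, which is the only source of the factor $N^2$. We do not know whether $\Lambda_{\Fd}(r,N)=O(N)$ in the plane.

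\subsection{Tails and sampling}
A bound independent of $N$ gives the $W_p$-UAP on all of $\mathcal P_p$~\cite{ACZL}. Theorem~\ref{thm:below} requires a slightly higher moment of the base, and we do not know whether this is necessary under~\eqref{eq:sub}. Also, the profile is a worst case over configurations. Our lower bound uses points on hypersurfaces and makes no claim about independent samples from a density.

\appendix

\section{Preliminary results}\label{app:prelim}

\subsection{Whitney cubes and Moser's flow}

Let $s:\R^d\to\R$ be $1$-Lipschitz for $|\cdot|_\infty$, with $\inf s>0$. The \emph{Whitney cubes of $s$} are the maximal dyadic cubes $U$ with $10\,\ell(U)\le\inf_Us$. They partition $\R^d$. The parent of $U$ contains a point where $s<20\,\ell(U)$, so
\begin{equation}\label{eq:whitney}
8\,\ell(U)\le s\le24\,\ell(U)\qquad\text{on }5U.
\end{equation}
Hence the cubes $5U$ have overlap at most $C_d$. Normalizing rescaled bump functions gives a smooth partition of unity with $\chi_U\ge0$ supported in the interior of $2U$, and
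\[
\chi_U\ge1/C_d\ \text{ on }U,\qquad\|D^k\chi_U\|\le C_d\,\ell(U)^{-k}\quad(k=1,2).
\]

\begin{lemma}[Moser~\cite{Moser}]\label{lem:moser}
\textup{(i)} Let $R$ be an open cube of side $\ell$, and let $f\in C_c^\infty(R)$ have integral zero. There is $v\in C^\infty_c(R;\R^d)$, depending linearly on $f$, such that $\dv v=f$ and
\[
\ell^{-1}\|v\|_{L^\infty}+\|Dv\|_{L^\infty}\le C_d\big(\|f\|_{L^\infty}+\ell\|\nabla f\|_{L^\infty}\big).
\]
\textup{(ii)} If $\rho,\sigma>0$ are smooth, $v\in C_c^\infty(\R^d;\R^d)$ and $\dv v=\rho-\sigma$, then the time-one map of the field $v/((1-t)\rho+t\sigma)$ pushes $\rho\dd x$ to $\sigma\dd x$.
\end{lemma}

\begin{proof}
For (i), rescale to $R=(0,1)^d$ and fix $\theta\in C_c^\infty(0,1)$ of integral one. Set $f_0=f$ and $f_i=\theta(x^{(i)})\int f_{i-1}\dd x^{(i)}$, so that $f_d=0$. Let $v^{(i)}$ be the compactly supported primitive of $f_{i-1}-f_i$ in the $i$-th variable. For (ii), the density $(1-t)\rho+t\sigma$ solves the continuity equation of the given field.
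\end{proof}

\subsection{Approximation by ReLU shears}

The next lemma follows the pattern of \cite[Ex.~3.9]{ACZL}, with plane waves in place of bump fields.

\begin{lemma}\label{lem:relu}
Let $\Theta\in\Diff$ preserve volume. For every $\varepsilon>0$ there is $\Phi\in\A_{\Fd}$ with $\|\Phi-\Theta\|_{W^{1,\infty}(\R^d)}<\varepsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of $C^1$ maps that have a bounded, uniformly continuous derivative and can be approximated by $\A_{\Fd}$ in this sense. By the chain rule, $\mathcal S$ is closed under composition. It is also closed under limits in the $W^{1,\infty}(\R^d)$ distance.

\emph{Shears.} Let $\omega$ be a unit vector and let $g:\R\to\omega^\perp$ be $C^1$, with $g$ and $g'$ vanishing at infinity. Then $g$ is a $W^{1,\infty}(\R)$ limit of compactly supported piecewise affine functions $\sum_kw_k(s-b_k)_+$ with $w_k\perp\omega$. The shear with such a profile is the composition of the time-one flows of the fields $w_k(\omega\cdot x-b_k)_+\in\Fd$. Hence $x\mapsto x+g(\omega\cdot x)$ belongs to $\mathcal S$.

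\emph{Autonomous flows.} Let $v\in C_c^\infty(\R^d;\R^d)$ be divergence-free, and let $\varsigma$ be the uniform probability measure on $\mathbb S^{d-1}$. Fourier inversion in polar coordinates gives
\[
v(x)=\int g(\omega,\omega\cdot x)\dd\varsigma(\omega),\qquad
g(\omega,s):=c_d\,\mathrm{Re}\int_0^\infty\widehat v(\lambda\omega)e^{i\lambda s}\lambda^{d-1}\dd\lambda .
\]
Here $\omega\cdot g=0$ and all $s$-derivatives of $g$ are bounded. Integrating by parts in $\lambda$ shows that $g$ and $\partial_sg$ tend to zero as $|s|\to\infty$, uniformly in $\omega$.

Choose finitely supported probability measures $\varsigma_n\rightharpoonup\varsigma$, and define $v_n$ by the same formula with $\varsigma_n$. We claim that $v_n\to v$ in $W^{1,\infty}(\R^d)$. It suffices to show that
\[
\int\Gamma(\omega,\omega\cdot x_n)\dd(\varsigma_n-\varsigma)(\omega)\to0
\]
for every $\Gamma\in C_0(\mathbb S^{d-1}\times\R)$ and every sequence $x_n$, and we may pass to subsequences. If $x_n$ converges, the integrands converge uniformly. Suppose instead that $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to e$. For each $t>0$, the integrands tend to zero uniformly outside the band $\{|\omega\cdot e|\le t\}$. The upper limit of the $\varsigma_n$-mass of this band is at most its $\varsigma$-mass, which tends to zero with $t$. This proves the claim.

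By Gr\"onwall's inequality, the flows of $v_n$ converge to those of $v$ in the $W^{1,\infty}(\R^d)$ distance. Each $v_n$ is a finite sum of shear fields with bounded derivatives of every order. For such fields, Lie--Trotter splitting converges in $C^1$ uniformly on $\R^d$: the estimates in the proof of \cite[Lem.~A.1]{ACZL} hold with global constants. Thus the flows of $v_n$, and then those of $v$, lie in $\mathcal S$.

\emph{General $\Theta$.} Let $\Theta_t$ be a smooth isotopy from $\Id$ to $\Theta$ with compact support in an open cube, and let $\rho_t$ be the density of $(\Theta_t)_\#\dd x$. Lemma~\ref{lem:moser} gives maps $M_t$ that push $\rho_t\dd x$ to $\dd x$ and depend smoothly on $t$. Since $\rho_0=\rho_1=1$, we have $M_0=M_1=\Id$. Hence $M_t\circ\Theta_t$ joins $\Id$ to $\Theta$ and is generated by a smooth, compactly supported, divergence-free field. Freezing this field on short time intervals approximates $\Theta$ in $C^1$ by compositions of autonomous flows.
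\end{proof}

\section{Proofs of Section~\ref{s:below}}

\begin{lemma}\label{lem:colors}
Let $Y_1,Y_2,\dots$ be disjoint finite subsets of $\R^d$ with $\sum_jj\,\#Y_j\le N$, and let $L>\Lambda_\F(r,N)$. For every $\Psi\in\A_r$ and $\varepsilon>0$ there is $\Phi\in\A_\F$ with $\Lip(\Phi)\le L$ such that $\dist(\Phi(y),\Psi(Y_j))<\varepsilon$ for all $j$ and all $y\in Y_j$.
\end{lemma}

\begin{proof}
Let $Y=\bigcup_jY_j$. Replace each $y\in Y_j$ by a cluster $X_y$ of $j$ distinct points within distance $\tau$ of $y$. For small $\tau$, the clusters are disjoint. Definition~\ref{def:profile} gives $\Phi$ with $\Lip(\Phi)\le L$ and a permutation $\pi$ of $\bigcup_yX_y$ with $\|\Phi(x)-\Psi(\pi(x))\|<\tau$. If $x\in X_y$ and $\pi(x)\in X_{y'}$, then
\[
\|\Phi(y)-\Psi(y')\|\le(L+1+e^r)\tau .
\]
Take $\tau$ so that this is less than $\varepsilon$ and less than half of every distance between distinct points of $\Psi(Y)$. Then $y'$ depends only on $y$. As $\pi$ is onto, $y\mapsto y'$ is a permutation of $Y$, and $\pi(X_y)=X_{y'}$. The two clusters have equal size, so $y$ and $y'$ lie in the same $Y_j$.
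\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
We use two elementary facts. First, for every $n\ge1$, the boundary of a cube of side $s$ contains an $n$-point set that is $C_dsn^{-\alpha}$-dense in it and avoids any given finite set. Second, if $\Phi$ is a homeomorphism of $\R^d$ and $R$ is a closed cube, then
\begin{equation}\label{eq:hull}
\Phi(R)\subset\operatorname{conv}\Phi(\partial R),
\end{equation}
because $\Phi(R)$ is a compact set with boundary $\Phi(\partial R)$.

Fix $\Psi\in\A_r$ and an integer $m\ge1$. Tile $[-m,m]^d$ by closed cubes $R_1,\dots,R_J$ of side $1/m$, and set $Q_k=[-2^k,2^k]^d$ for $k\ge1$. By~\eqref{eq:sub}, we can choose $N\ge\max\{8,2J^2\}$ and $L>\Lambda_\F(r,N)$ such that
\[
L\le N^\alpha,\qquad C_dL\,\lfloor N/(2J^2)\rfloor^{-\alpha}\le1 .
\]
Choose disjoint nets as above,
\[
Y_{2j-1}\subset\partial R_j\ \text{ with }\lfloor N/(2J^2)\rfloor\text{ points},\qquad
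Y_{2k}\subset\partial Q_k\ \text{ with }\lfloor N/(8k^3)\rfloor\text{ points}.
\]
The remaining $Y_j$ are empty. Then $\sum_jj\,\#Y_j\le N/2+(N/4)\sum_kk^{-2}\le N$. Let $\Phi$ be given by Lemma~\ref{lem:colors} with $\varepsilon=1/m$.

\emph{Local approximation.} Every point of $\Phi(\partial R_j)$ lies within $2/m$ of $\Psi(R_j)$, a set of diameter at most $e^r\sqrt d/m$. By~\eqref{eq:hull},
\[
\|\Phi-\Psi\|\le(2+e^r\sqrt d)/m\qquad\text{on }[-m,m]^d .
\]

\emph{Tails.} Here $C$ depends only on $d$, $r$ and $\|\Psi(0)\|$. If $8k^3\le N$, then $L(\#Y_{2k})^{-\alpha}\le16k^3$. Hence $\|\Phi\|\le Ck^32^k$ on $\partial Q_k$, and by~\eqref{eq:hull} also on $Q_k$. Taking $k=1$ gives $\|\Phi(0)\|\le C$. If $8k^3>N$, then $L\le8k^3$, and the same bound on $Q_k$ follows from $\|\Phi(x)\|\le\|\Phi(0)\|+L\|x\|$. Consequently, for every $\gamma>1$,
\begin{equation}\label{eq:growth}
\|\Phi(x)\|\le C_\gamma(1+\|x\|)^\gamma\qquad\text{on }\R^d,
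\end{equation}
with $C_\gamma$ independent of $m$.

Letting $m\to\infty$ gives a sequence that converges to $\Psi$ locally uniformly and satisfies~\eqref{eq:growth} for every $\gamma>1$. Both properties are preserved by finite compositions. Subdividing time shows that every element of $\A_{C^{0,1}}$ is a finite composition of elements of $\A_r$, so such a sequence exists for every $\Psi\in\A_{C^{0,1}}$. Dominated convergence, with $\gamma=q/p$, gives convergence in $L^p(\mu)$ for $\mu\in\mathcal P_q$. Finally, $W_p(\Phi_\#\mu,\Psi_\#\mu)\le\|\Phi-\Psi\|_{L^p(\mu)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $\mathcal G_n$ consist of the bounded $1$-Lipschitz fields that are affine on each component of the complement of at most $n$ hyperplanes. Let $\Pi_b$ be the projection onto $[-b,b]^d$. Set $a_n=\log\log(n+20)\ge1$ and
\[
\F_*:=\{g/a_n+\Id-\Pi_b:\ n\ge1,\ g\in\mathcal G_n,\ b>0\}.
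\]
These fields are $2$-Lipschitz and differ from $\Id$ by a bounded map. A map $\Phi$ attained in total time $T$ therefore differs from $e^T\Id$ by a bounded map, and
\begin{equation}\label{eq:tax}
e^T\le\Lip(\Phi)\le e^{2T}.
\end{equation}

\emph{Upper bound.} After a change of time, $\Psi\in\A_r$ is generated in time at most $r+1$ by a piecewise constant family of $1$-Lipschitz fields. Take a fine time partition containing the switching times. On each step, let $f$ be the active field and let $p_i$ be the position of the reference trajectory of $x_i$ at the start of the step. Replace each component $f^{(k)}$ by
\[
\min\Big\{\max_if^{(k)}(p_i),\ \min_i\big(f^{(k)}(p_i)+\sqrt d\,|x-p_i|_\infty\big)\Big\}.
\]
The new field agrees with $f$ at the $p_i$. It has the form $dg$ with $g\in\mathcal G_n$ and $n=d(2dN+1)^2$. By Gr\"onwall's inequality, the new trajectories of the $x_i$ converge to the reference ones as the partition is refined. Running $g/a_n$ for $da_n$ times as long gives the same flow, and $\Id-\Pi_b$ vanishes along these trajectories when $b$ is large. Thus $T\le d(r+1)a_n$, and~\eqref{eq:tax} gives the bound.

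\emph{Unboundedness.} Suppose that $\sup_N\Lambda_{\F_*}(r,N)<M<\infty$. The preceding proof, with $L=M$, approximates each $\Psi\in\A_r$ locally uniformly by maps $\Phi\in\A_{\F_*}$ with $\Lip(\Phi)\le M$. By~\eqref{eq:tax}, $T\le\log M$, so the intermediate maps $\Phi_t$ are $M^2$-bi-Lipschitz. If $f_t$ is the active field, the variational equation gives, for every $y$ and almost every $x$,
\[
\|D\Phi(x+y)-D\Phi(x)\|\le C_M\int_0^T\|Df_t(\Phi_t(x+y))-Df_t(\Phi_t(x))\|\dd t .
\]
Fix $n_0\ge1$. The integrand is at most $4$. It is at most $2/a_{n_0}$ unless $\Phi_t(x)$ lies within $M^2\|y\|$ of one of at most $n_0+2d$ hyperplanes, which depend only on $t$. Hence
\[
\int_{[0,1]^d}\|D\Phi(x+y)-D\Phi(x)\|\dd x\le C_{d,M}\big((n_0+2d)\|y\|+1/a_{n_0}\big).
\]
By weak-$*$ lower semicontinuity, this holds for every $\Psi\in\A_r$ in place of $\Phi$. Take $\Psi(x)=x+(r/k)\sin(kx^{(1)})e_2$ and $y=\pi e_1/k$. The left-hand side tends to $4r/\pi$ as $k\to\infty$. Letting $n_0\to\infty$ then gives a contradiction.
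\end{proof}

\section{Proofs of Section~\ref{s:at}}\label{app:at}

Until the proof of Theorem~\ref{thm:div}, the data are those of Theorem~\ref{thm:pinned}, with $d\ge2$ and $\rho_0\ne\rho_1$. Constants $C$ depend only on $d$ and $K$.

\subsection{Chambers}

In this subsection, distances are measured in $|\cdot|_\infty$, and $B(x,t)$ is the closed cube of center $x$ and side $2t$. Let $d_k(x)$ be the distance from $x$ to its $k$-th nearest point in $E$, and set
\[
h(x):=\min_{1\le k\le N}k^{-\alpha}\big(1+d_k(x)\big).
\]
The function $h$ is $1$-Lipschitz, $N^{-\alpha}\le h\le\delta$, and
\begin{equation}\label{eq:count}
\#\big(E\cap B(x,t)\big)\le\Big(\frac{1+t}{h(x)}\Big)^{d-1}\qquad\text{for all }t\ge0 .
\end{equation}
For a cube $R$ and a parameter $\eta\in(0,1/2]$, define
\[
H_R:=\max_{\overline R}h,\qquad Y_R:=\{y\in\overline R:\ h(y)\le\eta H_R\}.
\]

\begin{lemma}\label{lem:shadow}
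Let $R$ be a cube of side $\ell$. Then $\ell\le10N^\alpha H_R$. Moreover, the projection of $Y_R$ onto any coordinate hyperplane has $(d-1)$-dimensional measure at most $(30\eta\ell)^{d-1}$.
\end{lemma}

\begin{proof}
For each $y$, choose $k_y$ attaining the minimum in $h(y)$, and put $t_y=1+d_{k_y}(y)=k_y^\alpha h(y)$. The cube $B(y,t_y)$ contains at least $k_y$ points of $E$.

Let $Y$ be a compact set on which $h\le\lambda$. By Vitali's covering lemma, there are disjoint cubes $B(y_i,t_{y_i})$, with $y_i\in Y$, whose fivefold dilates cover $Y$. Each projection of $Y$ therefore has measure at most
\begin{equation}\label{eq:vitali}
\sum_i(10\,t_{y_i})^{d-1}\le(10\lambda)^{d-1}\,\#\Big(E\cap\bigcup_{y\in Y}B(y,t_y)\Big).
\end{equation}
Taking $Y=\overline R$ and $\lambda=H_R$ proves the first claim.

For the second, assume $Y_R\ne\emptyset$ and choose $x\in\overline R$ with $h(x)=H_R$. For $y\in Y_R$,
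\[
t_y\le\eta\,k_y^\alpha h(x)\le\eta\big(1+d_{k_y}(x)\big)\le\eta(t_y+\ell).
\]
Thus $1\le t_y\le\ell$, and $B(y,t_y)\subset B(x,2\ell)$. By~\eqref{eq:count}, this last cube contains at most $(3\ell/H_R)^{d-1}$ points of $E$. Apply~\eqref{eq:vitali} with $Y=Y_R$ and $\lambda=\eta H_R$.
\end{proof}

We call the Whitney cubes $U$ of $h$ \emph{chambers}. With $c_0=1/(2K)$, set
\[
m_j(U):=\int\chi_U(\rho_j-c_0)\dd x\qquad(j=0,1),
\]
and extend $m_j$ additively to finite unions of chambers. There is $K_1=K_1(d,K)\ge1$ such that $|U|/K_1\le m_j(U)\le K_1|U|$. Fix
\[
\kappa:=(2^{d+1}K_1^2)^{-d},\qquad
\eta\in(0,\tfrac12]\ \text{ with }\ d(30\eta)^{d-1}\le\frac{\kappa^2}2,\qquad
A:=\frac3\eta,\qquad L:=\frac{240}\eta N^\alpha .
\]
The numbers $\kappa$, $\eta$ and $A$ depend only on $d$ and $K$.

Let $F$ be the support of $\rho_0-\rho_1$, and let $Z$ be the union of the chambers $U$ for which $2U$ meets $F$. By~\eqref{eq:whitney}, $Z$ lies within distance $\max_Fh$ of $F$. After translating the data by an integer vector, we may thus assume $Z\subset[0,\infty)^d$. Take $Q=[0,2^n)^d$ so large that it is a union of chambers, contains $Z$, and satisfies
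\begin{equation}\label{eq:bigQ}
|Q|\ge2dK_1^2\kappa^{-2}|Z|.
\end{equation}
Then $m_0(U)=m_1(U)$ for $U\not\subset Z$, and $m_0(Q)=m_1(Q)$.

\subsection{Rows and their loads}

A \emph{cell} is a dyadic cube, of side $w$ say, contained in a chamber $U\subset Q$ with $\ell(U)\le Aw$. For each dyadic $w$, cut $\R^d$ into the dyadic cubes whose side is the largest power of two not exceeding $Lw$. A \emph{row} of width $w$ and direction $i$ is a maximal union
\[
V\cup(V+we_i)\cup\dots\cup(V+kwe_i),\qquad k\ge0,
\]
of cells of side $w$ contained in one of these cubes. Rows are labeled by their width and direction. There are finitely many rows, each has length at most $Lw$, and distinct rows with the same width and direction are disjoint.

Two chambers in $Q$ are \emph{linked} if some row has a cell in each of them. This relation is symmetric and reflexive. An axis-parallel line is \emph{free in $R$} if it meets $R$ and misses $Y_R$. By Lemma~\ref{lem:shadow}, for each $i$,
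\begin{equation}\label{eq:free}
\big|\{x\in R:\ x+\R e_i\text{ is not free in }R\}\big|\le\frac{\kappa^2}{2d}\,|R| .
\end{equation}

\begin{lemma}\label{lem:link}
Let $R\subset Q$ be a dyadic cube that is a union of chambers. The chambers of $R$ met by a line that is free in $R$ are all linked to one another.
\end{lemma}

\begin{proof}
Each such chamber $U$ contains a point where $\eta H_R<h\le H_R$. By~\eqref{eq:whitney},
\[
\eta H_R/24<\ell(U)\le H_R/8 .
\]
Let $w$ be the smallest of these sides. Then $w\le\ell(U)\le Aw$ for all of them, so the dyadic cubes of side $w$ in $R$ that meet the line are cells. Lemma~\ref{lem:shadow} gives $\ell(R)\le10N^\alpha H_R\le Lw$. These cells therefore belong to a single row.
\end{proof}

\begin{lemma}\label{lem:loads}
For $j=0,1$, chambers $U\subset Q$ and rows $S$, there are numbers $m_j(U,S)\ge0$, vanishing unless $S$ has a cell in $U$, such that
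\[
\sum_Sm_j(U,S)=m_j(U),\qquad\sum_Um_0(U,S)=\sum_Um_1(U,S).
\]
\end{lemma}

\begin{proof}
For a union of chambers $\Omega\subset Q$, let $\Omega^+\supset\Omega$ be the union of the chambers linked to a chamber of $\Omega$. We use the supply--demand form of Hall's theorem~\cite{Gale}. It states that two nonnegative measures of equal mass on a finite set have a coupling supported on a given relation if and only if the first measure of every subset is at most the second measure of its neighborhood. Here the condition is
\begin{equation}\label{eq:hall}
m_0(\Omega)\le m_1(\Omega^+)\qquad\text{for every }\Omega .
\end{equation}
Given such a coupling, assign the mass of each linked pair to one row that links it. This produces the required numbers, so it remains to prove~\eqref{eq:hall}.

\smallskip
\noindent\textbf{Step 1: small sets expand.} We claim that
\begin{equation}\label{eq:expand}
|\Omega|\le\kappa|Q|\quad\Longrightarrow\quad|\Omega^+|\ge K_1^2|\Omega| .
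\end{equation}
Consider the maximal dyadic cubes $R\subset Q$ with $|\Omega\cap R|>\kappa|R|$. They are disjoint and cover $\Omega$. Each contains a chamber of $\Omega$, and so is a union of chambers. Since $R\ne Q$, maximality gives $|\Omega\cap R|\le2^d\kappa|R|$.

Let $\Omega_R$ be the set of $x\in\Omega\cap R$ for which all $d$ axis-parallel lines through $x$ are free in $R$. By~\eqref{eq:free}, $|\Omega_R|\ge\kappa|R|/2$. The Loomis--Whitney inequality~\cite{LW} bounds $|\Omega_R|^{d-1}$ by the product of the measures of the projections of $\Omega_R$ onto the $d$ coordinate hyperplanes. One of these projections therefore has measure at least $(\kappa/2)^{(d-1)/d}\ell(R)^{d-1}$. By Lemma~\ref{lem:link}, the part of $R$ lying over this projection is contained in $\Omega^+$. Hence
\[
|\Omega^+\cap R|\ge\tfrac12\kappa^{(d-1)/d}|R|\ge2^{-d-1}\kappa^{-1/d}|\Omega\cap R|=K_1^2|\Omega\cap R| .
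\]
Summing over $R$ proves~\eqref{eq:expand}.

\smallskip
\noindent\textbf{Step 2: verification of~\eqref{eq:hall}.} Put $\Omega'=Q\setminus\Omega^+$. If $|\Omega|\le\kappa|Q|$, then~\eqref{eq:expand} gives
\[
m_0(\Omega)\le K_1|\Omega|\le|\Omega^+|/K_1\le m_1(\Omega^+).
\]
If $|\Omega'|\le\kappa|Q|$, the same argument gives $m_1(\Omega')\le m_0((\Omega')^+)\le m_0(Q\setminus\Omega)$. This is~\eqref{eq:hall}, because $m_0(Q)=m_1(Q)$.

Suppose finally that both $\Omega$ and $\Omega'$ have measure greater than $\kappa|Q|$. Let $X_0$ and $X_d$ be independent uniform points of $Q$. Let $X_i$ have the first $i$ coordinates of $X_d$ and the remaining coordinates of $X_0$. Each $X_i$ is uniform in $Q$, and $X_i\in X_{i-1}+\R e_i$. By~\eqref{eq:free}, with probability at least $\kappa^2/2$ we have $X_0\in\Omega$, $X_d\in\Omega'$, and all $d$ of these lines are free in $Q$. In that event, Lemma~\ref{lem:link} shows that the first $X_i$ outside $\Omega$ lies in $\Omega^+\setminus\Omega$. A union bound gives $|\Omega^+\setminus\Omega|\ge\kappa^2|Q|/(2d)$. By~\eqref{eq:bigQ},
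\[
m_1(\Omega^+\setminus\Omega)\ge K_1|Z|\ge m_0(\Omega)-m_1(\Omega),
\]
which is~\eqref{eq:hall}.
\end{proof}

\subsection{Pipes}

Let $b$ be the smallest power of two with $b\ge2d$. Consider a row $S$ of width $w$ and direction $i$. It is the product of an interval $I$ in the $i$-th coordinate and intervals $[n_kw,(n_k+1)w)$, with $n_k\in\Z$, in the coordinates $k\ne i$. Its \emph{pipe} is the open box
\[
P_S:=\Big\{x:\ x^{(i)}\in\operatorname{int}I,\ \ \Big|x^{(k)}-\frac wb\,(bn_k+2i-1)\Big|<\frac{w}{2Ab}\ \text{ for all }k\ne i\Big\}.
\]
The pipe lies in the interior of $S$.

\begin{lemma}\label{lem:pipes}
No pipe meets $E$. If $d\ge3$, the pipes are pairwise disjoint. If $d=2$, pipes with the same direction are pairwise disjoint.
\end{lemma}

\begin{proof}
Suppose that $z\in E$ lies in a row $S$ of width $w$. Since $h(z)\le1$, \eqref{eq:whitney} gives $w\le1/8$. Hence $z\in\Z^d\subset w\Z^d$, so $z$ lies on the boundary of $S$ and not in $P_S$.

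Now suppose that the pipes of two rows, with widths $w\le w'$ and directions $i,i'$, share a point. The chamber $U$ containing this point contains a cell of each row. Thus $w'\le\ell(U)\le Aw$. In each case of the statement, there is an index $k\notin\{i,i'\}$. The $k$-th coordinates of the two axes are
\[
\frac wb(bn_k+2i-1)\qquad\text{and}\qquad\frac{w'}b(bn_k'+2i'-1).
\]
Both are integer multiples of $w/b$, and they differ by less than $(w+w')/(2Ab)\le w/b$. They are therefore equal. The two brackets are odd and $w'/w$ is a power of two, so $w=w'$. Reduction modulo $b$ then gives $i=i'$. Two intersecting rows with the same width and direction coincide.
\end{proof}

\subsection{Transport}

\begin{proof}[Proof of Theorem~\ref{thm:pinned}]
For a row $S$ of direction $i$, write $x=(x',t)$ with $t=x^{(i)}$. Let $\psi_S(x')\ge0$ be a standard bump of integral one, rescaled to have compact support in the cross-section of $P_S$. For each chamber $U$ containing a cell of $S$, choose one such cell. Let $\psi_{U,S}(t)\ge0$ be a standard bump of integral one, rescaled to the interior of the $i$-th side of that cell. Then
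\[
\varphi_{U,S}(x):=\psi_S(x')\psi_{U,S}(t)
\]
has integral one and compact support in $P_S\cap U$. The width of $S$ is at least $\ell(U)/A$, so
\[
\varphi_{U,S}+\ell(U)\|\nabla\varphi_{U,S}\|\le C/|U| .
\]
Using the loads of Lemma~\ref{lem:loads}, define
\[
f_{j,U}:=\chi_U(\rho_j-c_0)-\sum_Sm_j(U,S)\varphi_{U,S},\qquad
\sigma_j:=\rho_j-\sum_{U\subset Q}f_{j,U}.
\]
Each $f_{j,U}$ is supported in the interior of $2U$ and has integral zero. Since $\delta\ge h\ge8\ell(U)$ on $2U$, it satisfies $|f_{j,U}|+\ell(U)\|\nabla f_{j,U}\|\le C$. Moreover,
\[
\sigma_j=c_0+\sum_{U\not\subset Q}\chi_U(\rho_j-c_0)+\sum_{U,S}m_j(U,S)\varphi_{U,S},
\]
and the first sum does not depend on $j$, because $Z\subset Q$. It follows that
\begin{equation}\label{eq:sigma}
c_0\le\sigma_j\le C,\qquad\|\nabla\sigma_j\|\le C/h,\qquad
\sigma_0-\sigma_1=\sum_S\sum_U\big(m_0(U,S)-m_1(U,S)\big)\varphi_{U,S}.
\end{equation}

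\smallskip
\noindent\textbf{Step 1: loading the pipes.} Lemma~\ref{lem:moser}(i) gives fields $v_{j,U}$ supported in $2U$ with
\[
\dv v_{j,U}=f_{j,U},\qquad \ell(U)^{-1}\|v_{j,U}\|+\|Dv_{j,U}\|\le C .
\]
If $2U$ contains a point $z\in E$, then $\ell(U)\le1/8$, so $4U$ contains no other point of $E$. In that case, subtract from $v_{j,U}$ a smooth divergence-free field that is supported in $4U$, equals $v_{j,U}(z)$ at $z$, and obeys the same bounds. Such a field is obtained by rescaling a linear combination of $d$ fixed ones.

The sum $v_j=\sum_{U\subset Q}v_{j,U}$ vanishes on $E$ and satisfies
\[
\dv v_j=\rho_j-\sigma_j,\qquad\|v_j\|\le Ch,\qquad\|Dv_j\|\le C .
\]
By~\eqref{eq:sigma}, the fields $v_j/((1-s)\rho_j+s\sigma_j)$ are $C$-Lipschitz for $s\in[0,1]$. Lemma~\ref{lem:moser}(ii) gives maps $G_j\in\Diff$ that fix $E$ pointwise, push $\rho_j\dd x$ to $\sigma_j\dd x$, and satisfy $\Lip(G_j)\vee\Lip(G_j^{-1})\le C$.

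\smallskip
\noindent\textbf{Step 2: moving along the pipes.} Let $d\ge3$, and fix a row $S$ of width $w$ with longitudinal interval $I=[t_0,t_1)$. By Lemma~\ref{lem:pipes}, only the terms of $S$ in~\eqref{eq:sigma} contribute to $\sigma_0-\sigma_1$ on $P_S$. They have compact support in $P_S$. They also share the factor $\psi_S(x')$, so by Lemma~\ref{lem:loads} their sum has integral zero along each segment $\{x'\}\times I$. The equation
\[
\int_{t_0}^{\zeta(x',t)}\sigma_1(x',u)\dd u=\int_{t_0}^{t}\sigma_0(x',u)\dd u
\]
therefore defines a diffeomorphism $T(x',t)=(x',\zeta(x',t))$ of $P_S$. It is the identity outside a compact subset of $P_S$, and it pushes $\sigma_0\dd x$ to $\sigma_1\dd x$ on $P_S$.

On $P_S$ we have $h\ge8w$. Differentiating the equation and using~\eqref{eq:sigma}, we obtain
\[
C^{-1}\le\partial_t\zeta\le C,\qquad\|\nabla_{x'}\zeta\|\le C\,\frac{t_1-t_0}{w}\le CL .
\]
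Exchanging $\sigma_0$ and $\sigma_1$ gives the same bounds for the inverse.

Define $T$ in this way on each of the finitely many disjoint pipes, and as the identity elsewhere. Linear interpolation between $t$ and $\zeta$ shows that $T\in\Diff$. The map $T$ fixes $E$, pushes $\sigma_0\dd x$ to $\sigma_1\dd x$, and satisfies $\Lip(T)\vee\Lip(T^{-1})\le CL$. Hence $G:=G_1^{-1}\circ T\circ G_0$ has the required properties.

If $d=2$, introduce the intermediate density that carries the loads $m_1$ on horizontal rows and the loads $m_0$ on vertical rows. It obeys the same bounds as the $\sigma_j$. Apply Step~2 first to the horizontal pipes and then to the vertical ones. The resulting bound is $CL^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
The lower bound follows from Corollary~\ref{cor:lower}. We prove the upper bound for $d\ge3$; for $d=2$, replace $N^\alpha$ by $N^2$ throughout. Constants $C$ now depend only on $d$ and $r$.

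It suffices to show that, for every $\Psi\in\A_r$ and every nonempty $E\subset\Z^d$ with $\#E\le N$, there is $\Phi\in\A_{\Fd}$ such that
\begin{equation}\label{eq:goal}
\Lip(\Phi)\le CN^\alpha,\qquad\|\Phi-\Psi\|\le C\quad\text{on }E .
\end{equation}
Indeed, $\A_r$, $\A_{\Fd}$ and Lipschitz constants are invariant under conjugation by dilations. So~\eqref{eq:goal} gives an error of at most $C\tau$ on subsets of $\tau\Z^d$. Rounding arbitrary points to $\tau\Z^d$ adds an error of at most $CN^\alpha\tau$, and $\tau$ can be arbitrarily small.

\smallskip
\noindent\textbf{Step 1: smoothing the reference flow.} Let $c=c(d)>0$ be small. Subdividing time, write $\Psi=\Psi_m\circ\dots\circ\Psi_1$ with $m\le C$ and $\Lip(\Psi_k-\Id)\le c$. We define maps $\widetilde\Psi_k$ and finite sets $E_k$ inductively, starting from $E_1=E$.

Set $\delta_k(x)=1+\min_{z\in E_k}|x-z|_\infty$. Choose a compactly supported $2c$-Lipschitz map $g$ that equals $\Psi_k-\Id$ on $E_k$. For instance, precompose $\Psi_k-\Id$ with the projection onto a ball containing $E_k$, and multiply by a slowly varying cutoff. Using the Whitney cubes $U$ of $\delta_k$ and their centers $x_U$, put
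\[
\widetilde g:=\sum_U\chi_U\,g(x_U).
\]
This is a finite sum. Since $\sum_U\chi_U=1$ and $\|g(x_U)-g(x)\|\le C_dc\,\delta_k(x)$ for $x\in2U$, we have
\[
\|\widetilde g-g\|\le C_dc\,\delta_k,\qquad\|D\widetilde g\|\le C_dc,\qquad\|D^2\widetilde g\|\le C_dc/\delta_k .
\]
Choose $c$ so that $C_dc\le1/2$. Then $\widetilde\Psi_k:=\Id+\widetilde g$ belongs to $\Diff$, is $2$-bi-Lipschitz, and differs from $\Psi_k$ by at most $1/2$ on $E_k$. Set $E_{k+1}=\widetilde\Psi_k(E_k)$, so that $\delta_{k+1}\circ\widetilde\Psi_k\ge\delta_k/(2\sqrt d)$.

By the chain rule, $\widetilde\Psi:=\widetilde\Psi_m\circ\dots\circ\widetilde\Psi_1\in\Diff$ is $C$-bi-Lipschitz and satisfies
\[
\|D^2\widetilde\Psi\|\le C/\delta_1\quad\text{on }\R^d,\qquad\|\widetilde\Psi-\Psi\|\le C\quad\text{on }E .
\]

\smallskip
\noindent\textbf{Step 2: restoring the volume.} The densities $\rho_0=1$ and $\rho_1=\det D\widetilde\Psi$ satisfy the hypotheses of Theorem~\ref{thm:pinned} with $K=K(d,r)$. Let $G$ be the resulting map. Since $\widetilde\Psi_\#(\rho_1\dd x)=\dd x$, the map $\Theta:=\widetilde\Psi\circ G\in\Diff$ preserves volume. It equals $\widetilde\Psi$ on $E$, and $\Lip(\Theta)\le CN^\alpha$. Lemma~\ref{lem:relu}, with $\varepsilon=1$, now gives~\eqref{eq:goal}.
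\end{proof}

\end{document}
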